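# Black-Box Public-Key Pseudorandom Codes for Edits Need Polynomial Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Golowich and Moitra turn a binary pseudorandom code (PRC) of length $n$ that tolerates enough substitutions into one that tolerates a constant fraction of edits. Their alphabet has size linear in $n$. For secret-key codes, any unbounded alphabet is now known to suffice. We show that for *public-key* codes, every fully black-box transformation that achieves a constant edit rate needs a polynomial alphabet, and we find the exponent asymptotically.

Suppose the given code tolerates a fraction $(1-\delta)/2$ of substitutions and is called only at length $n$. Suppose the new code must tolerate a fraction $p$ of edits made without knowledge of the keys. Then its alphabet must have size at least $n^{\theta-o(1)}$, where $\theta=\ln(1-p)/\ln\delta$. We give a transformation whose exponent is $(1+o(1))\theta$ for fixed $p$ as $\delta\to0$. Over the binary alphabet, fully black-box transformations can reach edit rate $\Omega(1/\log\lambda)$ and cannot exceed $O(\log\log\lambda/\log\lambda)$, where $\lambda$ is the security parameter.

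## 1 Introduction

The codewords of a pseudorandom code [CG24] look uniformly random, yet the holder of a secret key can recognize them after they are corrupted. These codes are the main tool for watermarking generated text in a way that is both undetectable and robust. In a public-key PRC, anyone can encode, and codewords look random even given the encoding key. Many parties can then apply a watermark that only one party can detect.

People change text by inserting, deleting and replacing words, so the code should tolerate all three kinds of edit. Golowich and Moitra [GM24] achieved this with a generic transformation called *indexing*, which they note applies to public-key codes as well. It uses an alphabet at least as large as the length of the original code. The resulting watermarks therefore need entropy per token that grows with the security parameter. They asked for an inner code that would shrink the alphabet.

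For secret-key codes, Wang, Wang, Yu and Zheng [WWYZ26] showed that a constant edit rate is achievable in a black-box way exactly when the alphabet size tends to infinity. Their construction relies on a pseudorandom function shared by the encoder and decoder. We show that with a public encoding key, the black-box threshold is polynomial instead.

### 1.1 Setup: black-box compilers

Our codes are *zero-bit*: the decoder only accepts or rejects. A *$\delta$-source* is a binary public-key PRC that tolerates a fraction $(1-\delta)/2$ of substitutions. A *compiler* uses a source as an oracle to build a public-key code over an alphabet of size $q$. The new code should have three properties.

- *Soundness:* a string chosen independently of the keys is rejected.
- *Edit robustness:* a codeword is accepted after a fraction $p$ of edits. As in [GM24], the edits may depend on the codeword but not on the keys.
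- *Undetectability:* a reduction turns any distinguisher for the new code into a distinguisher for the source.

We require the compiler to be *fully black-box* [RTV04], so the reduction must also work for inefficient distinguishers. The compiler may combine many keys and codewords, choose the coins of the source, and call the source's decoder adaptively.

### 1.2 Main result

**Theorem 1.1** (Informal version of Theorems 3.1 and 4.1). *Fix $p,\delta\in(0,1)$ and let $\theta=\ln(1-p)/\ln\delta$. Consider fully black-box compilers from $\delta$-sources to public-key PRCs with edit rate $p$.*

1. *Every such compiler has $q\ge\lambda^{\Omega(1)}$. If it calls the source only at lengths at least $n=\lambda^{\Theta(1)}$, then $q\ge n^{\theta-o(1)}$.*
2. *For each integer $\ell\ge1$ with $120\,\ell\,\delta\le(1-p)^\ell$, some such compiler calls the source only at length $n$ and has $q=O(n^{1/\ell})$.*

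*Hence, for fixed $p$ and $\delta\to0$, the optimal exponent of $n$ is $(1+o(1))\theta$.*

This shows how far indexing can be improved for public-key codes. Theorem 4.1 of [GM24] has $p=1-C\delta$ for an absolute constant $C$, and its exponent is $1$. At those parameters our lower bound on the exponent is $1-\ln C/\ln(1/\delta)$, so indexing is asymptotically optimal. When $p$ is fixed, a more robust source allows a smaller alphabet, but the exponent falls only like $1/\log(1/\delta)$. No fully black-box inner code can make the alphabet subpolynomial while keeping a constant edit rate.

We also bound the edit rate that smaller alphabets allow.

**Theorem 1.2** (Informal version of Theorems 3.1 and 4.2). *Fix $\delta\in(0,1)$, and let $2\le q\le\lambda$ be a power of two. Some fully black-box public-key compiler has edit rate $\Omega(\log q/\log\lambda)$. Every such compiler has edit rate $O(\log(q\log\lambda)/\log\lambda)$, with a constant that depends on the compiler.*

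These bounds have the same order once $q\ge\log\lambda$. For binary public-key codes, the best generic transformation we know of tolerates an inverse-polynomial rate of arbitrarily placed edits [HLMZ26]. For binary secret-key codes, every rate $o(1)$ is achievable [WWYZ26].

Our lower bounds use an inefficient distinguisher. They do not exclude constructions that exploit the structure of a particular code. Two gaps remain: the exact exponent when $\delta$ is fixed, and the factor $\log\log\lambda$ in the binary case.

**Roadmap of techniques.** The proofs have three parts.

- We show that a compiled code whose alphabet is below the threshold can be distinguished from uniform using quasipolynomially many codewords, provided it calls the source only at lengths at least $n$ (Theorem 3.2). This holds even for secret-key codes.
- With a public key, the distinguisher generates those codewords itself and needs only one challenge. A reduction must therefore succeed when given this distinguisher. However, the distinguisher makes too few queries to help break an ideal source (Theorem 3.1).
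- To match the bound, we index the bits of a source codeword by short *subsequences* of the output (Theorem 4.1). Evenly spaced edits destroy every contiguous $\ell$-gram once $\ell>1/p$. In contrast, a fraction $\Omega((1-p)^\ell/\ell)$ of the local subsequences of length $\ell$ always survives.

### 1.3 Additional related work

**Separations.** The closest work is [WWYZ26], and our attack builds on its method. That paper uses a multiscale edit channel, bounds high Fourier degrees in operator norm and low degrees in Hilbert–Schmidt norm, and applies these bounds to a high moment of the correlation with a source codeword. At a constant edit rate it rules out bounded alphabets, which is optimal for secret keys. Our lower bound adds the passage to polynomial alphabets through the public key, and an analysis that gives the sharp exponent.

The idea of recording the decoder's frequent queries comes from the separation of PRCs from generic cryptography in [GGW25]; see also [DMR25]. Our ideal source is a public-key version of the random codebooks in [WW26, Yam26]. Fourier analysis of shifts and noise goes back to [KN06], and multiscale edits appear in [AKO10, BCG+21].

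**Constructions.** Binary PRCs with a constant edit rate exist under the permuted codes conjecture [CGG+25], but they are secret-key. Dehmel and Li [DL26] bound the deletion rate of multi-bit public-key PRCs when the channel knows the public key.

The sparse construction of [WWYZ26] also searches subsequences of a window, looking for one intact packet. Ours must recover a vector that correlates with an entire source codeword, and it does so in the spirit of min-wise hashing [Bro97]. Our second compiler borrows context hashing [KGW+23] and the skipping of repeated contexts [HCW+24] from text watermarking.

## 2 Preliminaries

### 2.1 Pseudorandom codes

A channel is *$p$-edit-bounded* if it runs in polynomial time and always makes at most $pN$ insertions, deletions and substitutions on an input of length $N$. It is *$\beta$-substitution-bounded* if it always makes at most $\beta N$ substitutions and no other edits. Channels may depend on the security parameter. They receive no keys.

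**Definition 2.1** (Public-key zero-bit PRC). A code over $\Sigma$ of length $N(\lambda)$ consists of three algorithms. $\mathsf{KeyGen}(1^\lambda)$ outputs $(\mathsf{pk},\mathsf{sk})$, $\mathsf{Encode}(\mathsf{pk})$ outputs a string in $\Sigma^N$, and $\mathsf{Decode}(\mathsf{sk},y)$ accepts or rejects. The code is:

- *sound* if $\sup_y\Pr[\mathsf{Decode}(\mathsf{sk},y)\text{ accepts}]$ is negligible;
- *robust* to a channel $\mathcal E$ if $\mathsf{Decode}(\mathsf{sk},\mathcal E(\mathsf{Encode}(\mathsf{pk})))$ rejects with negligible probability;
- *undetectable* if no probabilistic polynomial-time (PPT) algorithm, given $\mathsf{pk}$, distinguishes independent codewords from independent uniform strings with non-negligible advantage.

### 2.2 Compilers

A *$\delta$-source* is a binary code, indexed by its length $n$, that is sound and robust to all $\frac{1-\delta}2$-substitution-bounded channels. Its three algorithms are given as oracles with explicit coins, and they need not be efficient.

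**Definition 2.2** (Fully black-box compiler). A compiler with alphabet size $q(\lambda)$ and edit rate $p(\lambda)$ consists of a triple $\Pi$ of uniform PPT oracle algorithms and a uniform PPT oracle algorithm $\mathsf{Red}$. The following must hold for every $\delta$-source $O$ that is undetectable by uniform PPT algorithms with oracle $O$.

1. $\Pi^O$ is sound and robust to every $p$-edit-bounded channel.
2. Let $\mathsf{Adv}$ be any function of a public key and polynomially many strings. If it has non-negligible advantage against $\Pi^O$, then $\mathsf{Red}^{\mathsf{Adv},O}$ has non-negligible advantage against $O$.

The functions $q$ and $p$ and the length $N$ are computable in time $\mathrm{poly}(\lambda)$. Security parameters are passed in unary.

### 2.3 Notation

Source codewords lie in $\{\pm1\}^n$, and $\odot$ is the coordinatewise product. Two words are within Hamming distance $(1-\delta)n/2$ exactly when $\langle c,w\rangle\ge\delta n$. We call such words *close*. We write $U$ for the uniform distribution on $\Sigma^N$, $\|\cdot\|_2$ for the norm of $L^2(U)$, and $\log$ for $\log_2$. We ignore the exponentially small errors caused by sampling with fair coins.

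## 3 A lower bound on the alphabet size

**Theorem 3.1.** *Fix $\delta\in(0,1)$. Consider a fully black-box compiler from $\delta$-sources with alphabet size $q(\lambda)\ge2$ and edit rate $p(\lambda)\in(0,1)$.*

*(a) Suppose $p$ is constant and $\Pi$ calls the source only at lengths at least $n(\lambda)=\lambda^{\Theta(1)}$. Then $q\ge n^{\theta-o(1)}$, where $\theta=\ln(1-p)/\ln\delta$.*

*(b) With no restriction on the calls, $p=O(\log(q\log\lambda)/\log\lambda)$, where the constant depends on $\delta$ and the compiler. In particular, constant $p$ requires $q\ge\lambda^{\Omega(1)}$.*

**The ideal source.** Let $H$ be a table of independent uniform entries. At each *level* $n$, with $h=\lceil\sqrt n\rceil$, it contains
$$G_n(s)\in\{0,1\}^{2h}\quad\text{and}\quad E_n(v,r)\in\{\pm1\}^n,\qquad s,r\in\{0,1\}^h,\ v\in\{0,1\}^{2h}.$$
A $\mathsf{Read}$ query returns the entry at a given address. The query $\mathsf{Find}(n,s,w)$ says whether $w$ is close to $E_n(G_n(s),r)$ for some $r$. The source $O_H$ works as follows.

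- $\mathsf{KeyGen}$ draws $s$ and a mask $\mu\in\{\pm1\}^n$. It outputs $\mathsf{pk}=(G_n(s),\mu)$ and $\mathsf{sk}=(s,\mu)$.
- $\mathsf{Encode}(v,\mu)$ draws $r$ and outputs $\mu\odot E_n(v,r)$.
- $\mathsf{Decode}((s,\mu),w)$ accepts if $|w|=n$ and $\mathsf{Find}(n,s,\mu\odot w)$ says yes.

For every $H$, this is a $\delta$-source. Robustness is immediate. By Hoeffding's inequality over $\mu$, the soundness error is at most $2^he^{-\delta^2n/2}$.

**The attack.** For a rational constant $\varepsilon\in(0,1/4)$, put
$$\rho=1-(1-2\varepsilon)p,\qquad \kappa=\frac{4q(1+\log N)^2}{\varepsilon p},\qquad \Lambda=\frac{\ln\delta}{\ln\rho}.\tag{1}$$

**Theorem 3.2.** *Let $\Pi$ be a triple of PPT oracle algorithms with alphabet size $q$ and length $N$. Let $n_0=\lambda^{\Theta(1)}$, and let $\mathcal I$ be the set of $\lambda$ for which*
$$\kappa^\Lambda\le n_0^{1-\varepsilon}.\tag{2}$$
*There are a $p$-edit-bounded channel $\mathcal E$ and an inefficient test, which uses neither keys nor oracles, with the following property.*

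*Let $e_{\rm rob}$ be the probability that $\Pi^{O_H}$ rejects a codeword sent through $\mathcal E$. Let $e_{\rm snd}$ be the probability that it accepts a uniform string. For $\lambda\in\mathcal I$, the test, given $M=\lambda^{O(\log\lambda)}2^{O(\sqrt{n_0})}$ codewords, distinguishes one further codeword from a uniform string with advantage at least*
$$1-e_{\rm rob}-e_{\rm snd}-o(1).$$
*All probabilities include the choice of $H$. If $\Pi$ never uses a level below $n_0$, then $M=\lambda^{O(\log\lambda)}$ suffices.*

**Proof overview.** The channel shifts symbols at every scale and resamples each symbol with probability $1-\rho$. Resampling damps functions of degree above $d$ by a factor $\rho^d$. The shifts leave, in effect, only $\kappa^d$ functions of degree at most $d$. This count depends on $N$ only through $\log N$, so longer codewords do not help the compiler.

To benefit from $\mathsf{Find}$, the decoder must compute a word $w$ close to a source codeword $c$. Then the products of $k$ coordinates of $w$ have average correlation at least $\delta^k$ with the corresponding products for $c$. Most of these roughly $n^k$ orthogonal products must have degree at least about $k\log n/\log\kappa$. This forces $\rho^{\log n/\log\kappa}\gtrsim\delta$, which (2) rules out.

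The same estimate shows that the decoder can recover an address read by the encoder only if that address lies in a set of quasipolynomial size. Given a table of those entries, the decoder needs no oracle, and the test can learn an equally good table from samples. The proofs are in Appendices A–C.

## 4 From substitution PRCs to edit PRCs over smaller alphabets

Both compilers in this section call the source only at length $n=\lambda$.

**Construction: indexing by subsequences.** Fix $p$ and $\ell$. Appendix D specifies constants $B$ and $r$, a set $A$ of size $O(n^{1/\ell})$, and a segment length $N_0=\Theta(n)$. Let $|\Sigma|=2^r|A|$.

A *feature* of a string $z$ is a tuple of positions $j_1<\dots<j_\ell$ with $j_\ell-j_1<B$. Its *gram* is $(z_{j_1},\dots,z_{j_\ell})$, and its *context* is the gram without the last symbol. Features are ordered by $j_\ell$, with ties broken lexicographically.

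A *segment key* has three independent uniform parts:

- a bijection $\pi:\Sigma\to A\times\{\pm1\}^r$;
- a function $\psi:\Sigma^{\ell-1}\times A\to[n]\times[r]\times\{\pm1\}$;
- a filler $e\in\{\pm1\}^n$.

If $\pi(z_{j_\ell})=(a,v)$, the *label* of the feature is its context together with $a$. If $\psi$ maps this label to $(i,t,b)$, the feature has *index* $i$, *cell* $t$, *sign* $b$ and *value* $bv_t$. Let $f_i(z)$ be the value of the first feature with index $i$, or $0$ if there is none. Let $\bar f(z)\in\{\pm1\}^n$ be $f(z)$ with each zero coordinate $i$ replaced by $e_i$.

The procedure $\mathsf{Embed}(c)$ generates $N_0$ symbols from left to right. At position $j$ it does the following.

1. Draw $a\in A$ uniformly. This determines the labels of all features ending at $j$.
2. Visit those features in order. If a feature is the first in the segment with its index $i$, and its cell $v_t$ is unset, set $v_t=bc_i$. In this case we say that $i$ is *written*.
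3. Fill the unset cells of $v$ uniformly and output $\pi^{-1}(a,v)$.

The compiled code is as follows.

- $\mathsf{KeyGen}$ draws a source key pair, $n$ segment keys, and $n$ uniform masks $\mu^1,\dots,\mu^n\in\{\pm1\}^n$. Everything except the source's secret key is public.
- $\mathsf{Encode}$ draws source codewords $c^1,\dots,c^n$. It concatenates the segments $\mathsf{Embed}(\mu^u\odot c^u)$, using the $u$th segment key for segment $u$.
- $\mathsf{Decode}(y)$ rejects if $|y|>2nN_0$. Otherwise it accepts if the source accepts $\mu^u\odot\bar f^u(y')$ for some $u$ and some substring $y'$ of $y$.

**Theorem 4.1.** *Let $p,\delta\in(0,1)$ and the integer $\ell\ge1$ be constants with $120\,\ell\,\delta\le(1-p)^\ell$. The construction above is a fully black-box compiler from $\delta$-sources, with edit rate $p$ and alphabet size $O_{p,\ell}(n^{1/\ell})$.*

For fixed $p$ and small $\delta$, take
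$$\ell=\left\lfloor\frac{\ln(1/\delta)-2\ln\ln(1/\delta)}{\ln(1/(1-p))}\right\rfloor .$$
Then $(1-p)^\ell\ge\delta\ln^2(1/\delta)\ge120\ell\delta$ and $1/\ell=(1+o(1))\theta$. Together with Theorem 3.1(a), this proves the last claim of Theorem 1.1.

**Proof overview.** Each source bit is used at most once, so a uniform input gives a uniform segment whatever the segment key. The channel therefore learns nothing about that key. Surviving features contribute positively to the correlation with the source codeword, and the random signs cancel the others in expectation. The bijection $\pi$ makes it unlikely that the channel changes a value while preserving its label. The proof is in Appendix D.

For smaller alphabets, we index each source bit by the symbols that immediately precede it. Appendix E gives this construction and proves the following.

**Theorem 4.2.** *Fix $\delta\in(0,1)$ and let $\beta=(1-\delta)/2$. Let $q=q(n)$ be an efficiently computable power of two with $2\le q\le n$. There is a fully black-box compiler from $\delta$-sources with alphabet size $q$, length $O(n/\beta)$ and edit rate $\Omega(\beta^2\log q/\log n)$.*

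## A The edit channel

We first define a channel $\mathcal E_0:\Sigma^N\to\Sigma^N$. If $pN\le\log\lambda$, it is the identity. Otherwise let $\eta=\varepsilon p/(2(1+\log N))$, and let $\nu(i)$ be the largest power of two dividing $i$. On input $x$, the channel does the following.

1. Draw independent $D_i$ uniformly from $\{0,\dots,\lfloor\eta\nu(i)\rfloor\}$, and put $\phi(j)=j+\sum_{i\le j}D_i$.
2. For $j\in[N]$, set $y_j=x_{\phi(j)}$ if $\phi(j)\le N$. Otherwise draw $y_j$ uniformly.
3. Independently resample each $y_j$ uniformly with probability $1-\rho$.

In both cases $\mathcal E_0$ maps $U$ to $U$.

Since $\sum_{i\le N}\nu(i)\le N(1+\log N)$, step 2 deletes at most $\varepsilon pN/2$ symbols and appends equally many. By Chebyshev's inequality, step 3 resamples more than $(1-\varepsilon)pN$ symbols with probability at most $1/(\varepsilon^2pN)=o(1)$. Let $\mathcal E$ output $x$ in that event and agree with $\mathcal E_0$ otherwise. Then $\mathcal E$ is $p$-edit-bounded, and replacing it by $\mathcal E_0$ changes probabilities by $o(1)$.

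Write $TF(x)=\mathbb E_{y\sim\mathcal E_0(x)}F(y)$, and identify $\Sigma$ with $\mathbb Z_q$. The *degree* of a character of $\mathbb Z_q^N$ is the number of coordinates on which it depends. Let $F^{>d}$ be the projection of $F$ onto the characters of degree above $d$.

**Lemma A.1.** *For every integer $d\ge(\log\lambda)/p$ and every $F$,*
$$\|TF^{>d}\|_2\le\rho^d\|F\|_2,\qquad\sum_{\deg\chi\le d}\|T\chi\|_2^2\le\kappa^d.$$

*Proof.* If $\mathcal E_0$ is the identity, then $d\ge N$. Hence $F^{>d}=0$ and the sum is $q^N\le\kappa^d$.

Otherwise, averaging over step 3 multiplies each character of degree $m$ by $\rho^m$. Averaging over steps 1 and 2 is a contraction, because those steps preserve $U$. This proves the first bound.

Let $\chi$ have support $J=\{j_1<\dots<j_m\}$. Then
$$T\chi=\rho^m\sum_{S\subseteq[N]}\Pr[\phi(J)=S]\,\chi_S,$$
where $\chi_S$ is $\chi$ moved, in order, to the support $S$. These characters are orthonormal, so $\|T\chi\|_2^2\le\max_S\Pr[\phi(J)=S]$.

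Put $j_0=\phi(0)=0$ and $g_t=j_t-j_{t-1}$. The increments $\phi(j_t)-\phi(j_{t-1})$ are independent. The interval $(j_{t-1},j_t]$ contains an $i$ with $\nu(i)\ge g_t/2$, and $D_i$ is uniform on at least $\eta g_t/2$ values. So the $t$th increment takes any given value with probability at most $2/(\eta g_t)$.

Summing over the characters of degree $m$ gives at most
$$(q-1)^m\Big(\sum_{g=1}^N\frac2{\eta g}\Big)^m\le\Big(\frac{(q-1)\kappa}q\Big)^m\le(\kappa-1)^m.$$
Finally, $\sum_{m\le d}(\kappa-1)^m\le\kappa^d$. ∎

The next lemma holds for all vectors $u$ at once. We may therefore apply it to a vector that is correlated with $x$.

**Lemma A.2.** *Let $d$ be as above, and let $\Phi$ map $\Sigma^N$ into the unit ball of a Euclidean space. There are nonnegative functions $a$ and $b_\Phi$, where $a$ does not depend on $\Phi$, with $\mathbb E_Ua^2\le\kappa^d$ and $\mathbb E_Ub_\Phi^2\le\rho^{2d}$, such that the following holds. For every $x$ and every unit vector $u$, the function $F_u(y)=\langle u,\Phi(y)\rangle$ satisfies*
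$$TF_u(x)\le a(x)\|F_u\|_2+b_\Phi(x).$$

*Proof.* Take $a(x)^2=\sum_{\deg\chi\le d}|T\chi(x)|^2$ and $b_\Phi(x)=\|T\Phi^{>d}(x)\|$, with the operators applied coordinatewise. Lemma A.1 gives the two moment bounds. Now split $F_u$ at degree $d$ and apply Cauchy–Schwarz to each part. ∎

## B Proof of Theorem 3.2

Include the decoder's coins in $\mathsf{sk}$. Assume that each algorithm reads $G_n(s)$ before it queries $\mathsf{Find}(n,s,w)$. Let $Q=\mathrm{poly}(\lambda)$, with $Q\ge\lambda$, bound the key lengths, the number of queries each algorithm makes, and the levels it queries.

Call a level *short* if it is below $n_0$, and *long* otherwise. The quantity
$$\zeta=\sup_{n\ge n_0}2^{\lceil\sqrt n\rceil}e^{-\delta^2n/2}$$
is negligible in $\lambda$. Throughout the proof, $\lambda\in\mathcal I$ is large.

**Step 1: Parameters.** Since $\rho\ge2\varepsilon$, we have $\ln(1/\rho)\le(1-\rho)/\rho\le p/(2\varepsilon)$. Hence $\Lambda\ge2\varepsilon\ln(1/\delta)/p$, and (2) gives $\kappa\le\mathrm{poly}(\lambda)$.

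For a large constant $C$, let $k=2\lceil C\log\lambda\rceil$ and $d=\lceil(1+\varepsilon)\Lambda k\rceil$. Then $d\ge(\log\lambda)/p$ and $\rho^d\le\delta^{(1+\varepsilon)k}$. By (2), also $\kappa^d\le\kappa\, n_0^{(1-\varepsilon^2)k}$. Therefore
$$\rho^d\le\delta^kQ^{-10},\qquad\kappa^d(2k/n_0)^k\le\delta^{2k}Q^{-20},\qquad\kappa^d=\lambda^{O(\log\lambda)}.\tag{3}$$
Set $\tau=\kappa^{-d}Q^{-20}$.

**Step 2: A simulated experiment.** Draw a uniform table $H'$ and proceed as follows.

1. Read all short levels, unless $\Pi$ never uses them. Run $\mathsf{KeyGen}$, answering each $\mathsf{Find}$ from the entries read so far. Let $K_0$ be the set of entries read.
2. Define $\mathsf{Blind}(y)$ to run $\mathsf{Decode}(\mathsf{sk},y)$ on $H'$, with each $\mathsf{Find}$ searching only $K_0$ and the entries read earlier in that run. Run $\mathsf{Blind}$ on $\lceil\tau^{-2}\rceil$ independent uniform strings. Let $K$ consist of $K_0$ and all entries read in these runs.
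3. Run $\mathsf{Encode}(\mathsf{pk})$ to obtain $x$. Answer reads in $K$ from $H'$. Answer each new address with the next value from an independent uniform list, using one list for each level and entry type. Each $\mathsf{Find}$ searches $K$ and the encoder's earlier reads.

Let $R$ be the set of new addresses in the third stage, and let $H$ be $H'$ with the new values written on $R$. Let $\sigma$ consist of the keys, $K_0$ and $K$, including the values of these entries. Put $\Theta=(\sigma,H')$. We use three facts.

- The lists are independent of $\Theta$. We write $c_{n,1},\dots,c_{n,Q}$ for the list used for $E_n$.
- Given $\sigma$, the string $x$ is independent of $H'$.
- The table $H$ is uniform and independent of the coins of the three stages, because the experiment samples $H$ lazily. At each $\mathsf{Find}$ of $\mathsf{KeyGen}$ or $\mathsf{Encode}$, the entries not searched are still uniform. So these two runs agree with the true runs on $O_H$ except with probability $2Q\zeta$.

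Let $\Delta$ be the total variation distance between $(\sigma,x)$ and $(\sigma,x')$, where $x'\sim U$ is independent of everything else. By the second fact, $\Delta$ is also the distance between $(\Theta,x)$ and $(\Theta,x')$. Steps 3–5 show that $\Delta$ is large.

**Step 3: Events that are rare for uniform inputs.** Fix $\Theta$. For each $j\le Q$ and each long level $n\le Q$, define two maps on $\Sigma^N$.

- $\Phi_j(y)$ is the standard basis vector indexed by the address $z$ if the $j$th query of $\mathsf{Blind}(y)$ reads $z$. Otherwise it is $0$.
- $\Psi_{n,j}(y)=(w/\sqrt n)^{\otimes k}$ if that query is $\mathsf{Find}(n,s,w)$ for some $s$. Otherwise it is $0$.

Call an address *heavy* if $\mathsf{Blind}$ reads it with probability at least $\tau$ on a uniform input. Call $(\Theta,x)$ *good* if $K$ contains every heavy address, $a(x)\le Q\kappa^{d/2}$, and $b_\Phi(x)\le Q^2\rho^d$ for each of the at most $2Q^2$ maps $\Phi$ above.

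Call a run of $\mathsf{Blind}$ *faulty* if one of its $\mathsf{Find}$ answers differs from the true answer for $H'$. Let $y\sim\mathcal E_0(x)$. Let $\mathcal B$ be the event that $(\Theta,x)$ is not good, or that $\mathsf{Blind}(y)$ is faulty, or that it accepts.

Suppose for now that $x$ is replaced by $x'$. Then $y$ is uniform and independent of $\Theta$, and the following bounds hold.

- There are at most $Q/\tau$ heavy addresses. So $K$ misses one with probability at most $(Q/\tau)e^{-1/\tau}=o(1)$.
- By Lemma A.2 and Markov's inequality, the bounds on $a$ and $b_\Phi$ fail with probability at most $3/Q^2$.
- Except with probability $2Q\zeta$, every $\mathsf{Find}$ in key generation and in $\mathsf{Blind}(y)$ receives its true answer for $H'$. So $\mathsf{Blind}(y)$ is faulty or accepts with probability at most $e_{\rm snd}+2Q\zeta$.

The event $\mathcal B$ depends only on $(\Theta,x,y)$. Returning to the actual $x$, we obtain
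$$\Pr[\mathcal B]\le\Delta+e_{\rm snd}+o(1).\tag{4}$$

**Step 4: The decoder does not reach the new entries.** Let $\mathcal B_1$ be the event that $(\Theta,x)$ is good and $\mathsf{Blind}(y)$ reads an address in $R$. Condition on everything except the channel's randomness, and suppose $(\Theta,x)$ is good. Then no $z\in R$ is heavy. By Lemma A.2 and (3), the $j$th query reads $z$ with probability at most
$$Q\kappa^{d/2}\sqrt\tau+Q^2\rho^d\le2Q^{-8}.$$
Summing over $j$ and $z$ gives $\Pr[\mathcal B_1]\le2Q^{-6}$.

Let $\mathcal B_2$ be the event that $(\Theta,x)$ is good and $\mathsf{Blind}(y)$ queries $\mathsf{Find}(n,s,w)$, at a long level, with $w$ close to some $c_{n,i}$. Fix $n,i,j$, write $c=c_{n,i}$, and put
$$F(y)=\big\langle(c/\sqrt n)^{\otimes k},\Psi_{n,j}(y)\big\rangle.$$
Since $k$ is even, $F$ is nonnegative. It is at least $\delta^k$ when the $j$th query is at level $n$ and its word is close to $c$. For good $(\Theta,x)$, Lemma A.2 bounds the probability of this, over the channel, by
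$$\delta^{-k}\big(Q\kappa^{d/2}\|F\|_2+Q^2\rho^d\big).\tag{5}$$
This bound depends only on $\Theta$ and $c$, which are independent. For every $w\in\{\pm1\}^n$, Khintchine's inequality gives $\mathbb E_c(\langle c,w\rangle/n)^{2k}\le(2k/n)^k$. Hence $\mathbb E\|F\|_2\le(2k/n_0)^{k/2}$. By (3), the expectation of (5) is at most $2Q^{-8}$. Summing over $n,i,j$ gives $\Pr[\mathcal B_2]\le2Q^{-5}$.

**Step 5: Comparison with the true decoder.** Outside $\mathcal B\cup\mathcal B_1\cup\mathcal B_2$, the true decoder on $H$ follows $\mathsf{Blind}(y)$ query by query, for two reasons.

- The tables $H$ and $H'$ differ only on $R$, and the run reads no address in $R$. In particular, it sees the same values $G_n(s)$ in both tables.
- Each $\mathsf{Find}$ has the same answer. A yes from $\mathsf{Blind}$ is witnessed by an entry outside $R$. After a no, no relevant entry outside $R$ is close, because the run is not faulty. No entry in $R$ is close, because $\mathcal B_2$ fails and $R$ lies in long levels.

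So the true decoder rejects outside these events. With (4), this gives
$$\Delta\ge1-e_{\rm rob}-e_{\rm snd}-o(1).$$

**Step 6: Learning a test.** For each possible value of $\sigma$, let $A_\sigma$ be the set of strings whose conditional probability given $\sigma$, in the simulated experiment, exceeds $q^{-N}$. Then
$$\Pr[x\in A_\sigma]-\mathbb E\,U(A_\sigma)=\Delta.$$
This family of sets does not depend on $H$. It has at most $2^S$ members, where $S=\lambda^{O(\log\lambda)}2^{O(\sqrt{n_0})}$ bounds the description length of $\sigma$. The second factor accounts for the short levels and is absent if they are unused.

Let $P$ be the true distribution of codewords, given $H$ and the coins of $\mathsf{KeyGen}$. Given these, $\sigma$ is independent of the encoder's coins. Therefore
$$\mathbb E\max_{\sigma'}\big(P(A_{\sigma'})-U(A_{\sigma'})\big)\ge\Delta-2Q\zeta.$$

The test takes $M=\lambda^2(S+\lambda)$ codewords, with empirical distribution $\hat P$. It selects the set $A_{\sigma'}$ that maximizes $\hat P(A_{\sigma'})-U(A_{\sigma'})$, and reports whether the challenge lies in that set. By Hoeffding's inequality and a union bound, $\hat P$ is within $1/\lambda$ of $P$ on every set in the family, except with negligible probability. So the advantage is at least $\Delta-o(1)$. ∎

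## C Proof of Theorem 3.1

**Lemma C.1.** *Let $\mathsf D$ be a computationally unbounded distinguisher for $O_H$. Suppose that at length $n$ it uses at most $t=2^{o(\sqrt n)}$ samples and queries. Then its advantage is negligible for almost every $H$. The same holds almost surely if $\mathsf D$ also uses a random string that is independent of $H$ and is fixed along with it.*

*Proof.* We first bound the advantage averaged over $H$. Consider an ideal game in which the public key $(v,\mu)$ and the samples $w_1,\dots,w_t$ are uniform and independent of $H$. Draw $s,r_1,\dots,r_t$ independently.

Setting $G_n(s)=v$ gives the game with a true key and uniform samples. If the $r_i$ are distinct, also setting $E_n(v,r_i)=\mu\odot w_i$ gives the game with true codewords. Either game can differ from the ideal one only in these cases:

- two of the $r_i$ coincide;
- $v$ is already in the image of $G_n$;
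- a query reads $G_n(s)$ or calls $\mathsf{Find}$ with $s$;
- a query reads some $E_n(v,r_i)$.

The ideal view is independent of $s$ and the $r_i$. So these cases have total probability at most $4t^22^{-h}$, and the average advantage is $O(t^22^{-h})$.

Let $\alpha_n$ be the signed advantage once $H$ and the auxiliary string are fixed. Define a second distinguisher as follows. It first simulates the game against $\mathsf D$, with its own key and challenge bit. It then runs $\mathsf D$ on the real challenge, and flips the answer if $\mathsf D$ lost the simulated game.

This distinguisher makes $O(t)$ queries and has advantage $\alpha_n^2$. Hence $\mathbb E\alpha_n^2\le2^{-(1-o(1))\sqrt n}$. The sum $\sum_n2^{\sqrt n/2}\alpha_n^2$ thus has finite expectation, and so it is finite almost surely. ∎

*Proof of Theorem 3.1.* Let $\mathsf{Red}$ run in time $n^{C}$ at source length $n$. For (a), take $n_0=n(\lambda)$. For (b), take $n_0=\lceil\lambda^{1/(2C)}\rceil$. We claim that in both cases $\mathcal I$ is finite, for every choice of $\varepsilon$. Suppose it is infinite.

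There are countably many uniform PPT algorithms. By Lemma C.1, $O_H$ is therefore undetectable for almost every $H$. For these $H$, the compiled code is sound and robust. By dominated convergence, $e_{\rm rob}$ and $e_{\rm snd}$ tend to $0$.

Define $\mathsf{Adv}(1^\lambda,\mathsf{pk},x)$ as follows. If $\lambda\in\mathcal I$, it runs $\mathsf{Encode}(\mathsf{pk})$ $M$ times and applies the test of Theorem 3.2 to $x$. Otherwise it outputs $0$. Fix its coins at random along with $H$. Its expected advantage tends to $1$ along $\mathcal I$. By Fatou's lemma, its advantage almost surely has limit superior $1$. So $\mathsf{Red}^{\mathsf{Adv},O_H}$ almost surely has non-negligible advantage.

At length $n$, however, the reduction calls $\mathsf{Adv}$ only with $\lambda\le n^C$. The total number of queries to $H$, including those made inside $\mathsf{Adv}$, is $n^{O(\log n)}$ in case (a) and $2^{O(n^{1/4})}$ in case (b). This contradicts Lemma C.1, and the claim follows. Thus
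$$\kappa^\Lambda>n_0^{1-\varepsilon}\quad\text{for all large }\lambda.$$

In case (a), $\kappa=q\cdot n^{o(1)}$, so $\liminf\log q/\log n\ge(1-\varepsilon)/\Lambda$. As $\varepsilon\to0$, the right side tends to $\theta$.

In case (b), take $\varepsilon=1/8$. Then $\ln(1/\rho)\ge3p/4$, so $p=O(\log\kappa/\log\lambda)$. If $p\ge1/\log\lambda$, then $\log\kappa=O(\log(q\log\lambda))$, as required. If $p<1/\log\lambda$, the claimed bound is immediate. ∎

## D Proof of Theorem 4.1

Set
$$\gamma=\frac{1-p}{4\ell},\qquad\alpha=1-p-\gamma,\qquad\omega=\frac{(1-p)^\ell}{2\ell},\qquad\xi=\frac\omega{22},$$
$$B=\Big\lceil\frac{3\ell^2}\alpha\Big\rceil,\quad m=\binom{B-1}{\ell-1},\quad r=\Big\lceil\frac m\xi\Big\rceil,\quad|A|=\Big\lceil\frac{8n^{1/\ell}}{\xi\gamma}\Big\rceil,\quad N_0=B\Big\lfloor\frac n{6Bm}\Big\rfloor.$$
At most $m$ features end at each position. Put $F=mN_0$, so that $n/7\le F\le n/6$ for large $n$.

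**Lemma D.1** (Uniformity). *Fix a segment key and let $c$ be uniform. Then $x=\mathsf{Embed}(c)$ is uniform. Given $x$, each written $c_i$ equals $f_i(x)$, and the other coordinates of $c$ are independent and uniform.*

*Proof.* The earlier symbols and $a$ determine which coordinates of $c$ are used at position $j$. These coordinates have not been inspected before, and they go to distinct cells. So $(a,v)$ is uniform given the past. A written coordinate is, by construction, the value of the first feature with its index. Unwritten coordinates are never inspected. ∎

**Lemma D.2** (Surviving features). *If $|x|=N_0$ and $y$ is within $(1-\alpha)N_0$ edits of $x$, then at least $\omega F$ features of $x$ have the same gram as some feature of $y$.*

*Proof.* Write an optimal alignment as a sequence of columns, each of which is a match or one edit. There are at least $N_0$ columns, and at least $\alpha N_0$ of the first $N_0$ are matches. Split those $N_0$ columns into groups of $B$ consecutive columns.

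Any $\ell$ matches in one group give features of $x$ and $y$ with the same gram. For integers $t\ge0$ we have $\binom t\ell\ge\max(t-\ell,0)^\ell/\ell!$, and the right side is convex and nondecreasing. So the number of these features is at least
$$\frac{N_0}B\cdot\frac{(\alpha B-\ell)^\ell}{\ell!}\ \ge\ \frac{N_0B^{\ell-1}}{\ell!}(1-p)^\ell\Big(1-\frac1{4\ell}\Big)^\ell\Big(1-\frac1{3\ell}\Big)^\ell\ \ge\ \omega F.$$
The last step uses Bernoulli's inequality and $m\le B^{\ell-1}/(\ell-1)!$. ∎

Call $x\in\Sigma^{N_0}$ *typical* if both of the following hold:

1. At most $\xi F$ pairs of distinct features have the same gram.
2. No context is shared by more than $\xi|A|$ features.

**Lemma D.3.** *For large $n$, a uniform $x$ is typical with probability at least $1-\gamma/4$.*

*Proof.* Two disjoint features have the same gram with probability $q^{-\ell}$. There are $O(F)$ pairs of distinct intersecting features, and each has equal grams with probability at most $1/q$. The expected number of pairs with equal grams is thus at most $F^2/q^\ell+O(F/q)\le(\xi\gamma/8+o(1))F$. So condition 1 fails with probability at most $\gamma/8+o(1)$.

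For condition 2, divide the features into $mB$ classes according to their gaps and their last position modulo $B$. Each class consists of at most $N_0/B$ disjoint features. Within a class, the number of features with a fixed context is binomial, with mean at most
$$\frac F{mBq^{\ell-1}}\le\frac{\xi|A|}{2mB}.$$
By a Chernoff bound, this number exceeds $\xi|A|/(mB)$ with probability $e^{-\Omega(|A|)}$. A union bound over the classes and the $q^{\ell-1}$ contexts completes the proof. ∎

**Lemma D.4** (Correlation). *Fix a typical $x$ and a string $y$ within $(1-\alpha)N_0$ edits of it. Draw a segment key and a uniform $c$, conditioned on $\mathsf{Embed}(c)=x$. Then $c$ and $\bar f(y)$ are close with probability at least $\delta$.*

*Proof.* By Lemma D.1, the segment key remains uniform under this conditioning. The string $y$ has at most $2F$ features. By Lemma D.2 and typicality, $x$ and $y$ share at least $(\omega-\xi)F$ distinct grams.

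A *collision* is a pair of different grams, one from $x$ and one from $y$, with the same label. Let $Z$ be the number of collisions. Each gram of $y$ shares its context with at most $\xi|A|$ grams of $x$. Two different symbols have the same $A$-component under $\pi$ with probability at most $1/|A|$. Hence $\mathbb EZ\le2\xi F$.

Fix $\pi$, and consider $\mathbb E_\psi\langle f(x),f(y)\rangle$. If the first features with index $i$ in $x$ and $y$ have different labels, their signs are independent and the expected product is zero. So only labels common to $x$ and $y$ contribute. They do so as follows.

- If the first features with that label in $x$ and $y$ have the same gram, their values agree. The contribution is nonnegative.
- If they have different grams, the contribution is at least $-1$. There are at most $Z$ such labels.
- At least $(\omega-\xi)F-2Z$ shared grams occur in no collision. Their labels are distinct and of the first kind. Each is the only label in $x$ or $y$ with its index with probability at least $1-3F/n\ge1/2$, so each contributes at least $1/2$.

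Averaging over $\pi$ gives
$$\mathbb E\langle f(x),f(y)\rangle\ge\tfrac12(\omega-\xi)F-2\,\mathbb EZ\ge\Big(\frac\omega2-\frac{9\xi}2\Big)F.$$

An index with $f_i(x)\ne0$ is unwritten only if its first feature shares a cell with a feature that ends at the same position and has another label. The expected number of such indices is at most $Fm/r\le\xi F$. Unwritten coordinates of $c$ and filler coordinates contribute zero in expectation. Therefore
$$\mathbb E\langle c,\bar f(y)\rangle\ge\Big(\frac\omega2-\frac{11\xi}2\Big)F=\frac{\omega F}4\ge\frac{(1-p)^\ell}{56\ell}\,n\ge2\delta n.$$
The inner product is at most $n$, so it is at least $\delta n$ with probability at least $\delta$. ∎

*Proof of Theorem 4.1.* The alphabet has size $2^r|A|=O(n^{1/\ell})$. Each table $\psi$ has $O(n)$ entries, so all three algorithms are efficient.

*Soundness.* For a fixed $y$, the decoder calls the source on polynomially many strings, each independent of the source key. A union bound applies.

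*Undetectability.* The reduction draws the segment keys and masks itself, and embeds its challenge strings. Source codewords become compiled codewords. By Lemma D.1, uniform strings become uniform strings, independent of the keys.

*Robustness.* The masked words $\tilde c^u=\mu^u\odot c^u$ are independent, uniform, and independent of the source key. So the segments $x^1,\dots,x^n$ are independent and uniform. Split the channel's output $y$ into consecutive pieces $y^1,\dots,y^n$ along an optimal alignment.

At least $(1-p/(1-\alpha))n\ge\gamma n$ segments suffer at most $(1-\alpha)N_0$ edits. By Lemma D.3 and a Chernoff bound, at most $\gamma n/2$ segments are atypical, except with probability $e^{-\Omega(n)}$.

The channel sees only $x$. Conditioned on $(x,y)$, the pairs consisting of a segment key and its masked word are therefore independent across segments, each distributed as in Lemma D.4. So, except with probability $(1-\delta)^{\gamma n/2}+e^{-\Omega(n)}$, some word $w^u=\mu^u\odot\bar f^u(y^u)$ is close to $c^u$.

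It remains to check that the source accepts this word. Define a channel on source codewords $c$ as follows. It picks $u$ uniformly and simulates the experiment with $c^u=c$, using uniform strings for the other segments. It outputs $w^u$ if $w^u$ is close to $c$, and outputs $c$ otherwise.

This channel is $\frac{1-\delta}2$-substitution-bounded and does not use the source key, so its output is rejected with negligible probability. The probability that some close $w^u$ is rejected is at most $n$ times as large, and is also negligible. ∎

## E Proof of Theorem 4.2

View each symbol as a string of $\log q$ signs. Put
$$m=\lceil\log n\rceil,\qquad L=\lceil m/\log q\rceil,\qquad N'=\lceil16n/\beta\rceil,\qquad N=L+N'.$$
The *context* of a position $j>L$ is the last $m$ signs before that position, read as an element of $[2^m]$. For $i\in[n]$, let $f_i(z)$ be the first sign of the earliest symbol of $z$ whose context is $i$. If there is no such symbol, let $f_i(z)=1$.

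The public key consists of the source's public key and a uniform mask $\mu$. To encode, draw a source codeword $c$ and generate $N$ symbols from left to right. When a context $i\le n$ occurs for the first time, set the first sign of the current symbol to $\mu_ic_i$. Choose all other signs uniformly. To decode $y$, run the source's decoder on $\mu\odot f(y)$.

Each coordinate of $\mu\odot c$ is used at most once, so a uniform input gives a uniform output $x$. Soundness and undetectability follow as in Appendix D.

For robustness, the mask makes $x$ uniform. Let $X_i$ count the positions with context $i$, and let $Z$ count the contexts in $[2^m]$ that never occur. Two different windows of $m$ uniform signs are equal with probability exactly $2^{-m}$, even if they overlap. Hence
$$\mathbb E\sum_{i\in[2^m]}\big(X_i-N'2^{-m}\big)^2=N'(1-2^{-m})\le N'.$$
Each missing context contributes $(N'2^{-m})^2$ to this sum, so $\mathbb EZ\le4^m/N'\le\beta n/4$. Changing one symbol changes $Z$ by at most $L$. By McDiarmid's inequality, $Z\le\beta n/2$ except with probability $e^{-\Omega(n/L^2)}$. In that case $f(x)$ and $\mu\odot c$ differ in at most $\beta n/2$ coordinates.

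Now view a string as the sequence of its windows of $L+1$ symbols. One edit removes at most $L+1$ windows, adds at most $L+1$, and preserves the order of the others. The coordinate $f_i$ can change only if a removed or added window has context $i$. So one edit changes at most $2(L+1)$ coordinates of $f$.

For large $n$ we have $N\le17n/\beta$. Take
$$p=\frac{\beta^2}{68(L+1)}=\Omega\Big(\frac{\beta^2\log q}{\log n}\Big).$$
Then $pN$ edits change at most $\beta n/2$ coordinates of $f$. Hence $\mu\odot f(y)$ is within distance $\beta n$ of $c$, except with negligible probability.

The randomized map $c\mapsto\mu\odot f(y)$ does not use the source key. If we make it output $c$ whenever the distance exceeds $\beta n$, it becomes a $\beta$-substitution-bounded channel. The source therefore accepts $\mu\odot f(y)$ except with negligible probability. ∎
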